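# On Killing Constraints in Random Sparse Systems of Convex Analytic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint of a convex system is called killing if its right-hand side can affect feasibility. Obuchowska gave an algorithm that finds the set $K$ of killing constraints, and suggested that it is most useful for large sparse systems. We determine how much it can achieve on a random nonlinear system of $cn$ inequalities in $n$ variables. Each inequality has $k\ge3$ linear terms with bounded, symmetrically distributed integer coefficients, and a strictly convex superlinear part in a bounded number of independently chosen variables.

Above an explicit threshold $c^*$, the fraction of killing constraints tends to an explicit positive limit. Below $c^*$, the set $K$ is empty with high probability, but the algorithm needs $\log_k\ln n+O(1)$ iterations. Suppose also that the nonlinear terms are even powers $x_j^d$ and that the right-hand sides equal a sufficiently negative constant. Then the smallest feasible point has polynomially bounded norm if $d<k$, and norm $\exp(\Theta((\ln n)^{\log_k d}))$ if $d>k$. These estimates hold in probability.

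## 1. INTRODUCTION

Our subject is the system

$$
f_i(x)=F_i(x_{N_i})+\langle a_i,x\rangle\le b_i,\qquad i\in I=\{1,\dots,m\},\tag{1.1}
$$

where $x\in\mathbb R^n$ and $N_i\subset\{1,\dots,n\}$. Each $F_i$ is a strictly convex analytic function of the variables in $N_i$, with $F_i(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. If $N_i=\emptyset$, then $F_i=0$.

Obuchowska [13] showed that the killing constraints of such a system can be found by repeatedly detecting implicit equalities in homogeneous linear systems. Her Algorithm A takes $O(\min\{m,n\})$ iterations, and the constraints outside $K$ can be discarded in testing feasibility. No reduction that is valid for all right-hand sides can discard a member of $K$. She asked for classes of systems in which $K$ is much smaller than $I$, and reported encouraging experiments on large sparse systems.

We answer this question, with matching lower bounds, for the following **random system**. Fix:

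- an integer $k\ge3$ and a density $c>0$;
- a symmetric probability distribution $\mu$ on a finite set of nonzero integers;
- a random variable $q$ with values in $\{0,\dots,Q\}$ and mean $\lambda>0$.

Let $m=\lfloor cn\rfloor$. The support of $a_i$ is a uniformly random $k$-element set, and its nonzero entries have distribution $\mu$. The set $N_i$ consists of the outcomes of $q_i$ uniform draws from $\{1,\dots,n\}$, where $q_i$ is a copy of $q$. All these choices are independent, and the functions $F_i$ are arbitrary. We write *w.h.p.* for "with probability tending to one as $n\to\infty$."

Earlier probabilistic results concern linear systems. The theorem of Wendel [15] and Cover [4] shows that, for symmetric random vectors in general position, killing constraints appear at $m\sim2n$. For sparse linear systems with $k=3$, the analysis of the pure literal rule in [1] implies that $K=\emptyset$ w.h.p. when $c<1.63$. Gamarnik [5] studied a phase transition for sparse linear systems with bounded variables and prescribed right-hand sides. We know of no corresponding result for nonlinear systems. They have an additional feature: the constraints that survive one iteration determine which variables must stay fixed in the next.

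In Section 2 we find the threshold $c^*$ and the limit of $|K|/m$ for all $c\ne c^*$. For $c>c^*$ the limit is $\alpha^k$, where $\alpha$ is the largest root in $(0,1)$ of

$$
-\ln(1-\alpha)=c\left(\tfrac k2\alpha^{k-1}+\lambda\alpha^k\right).\tag{1.2}
$$

For example, with $k=3$ and one nonlinear variable per constraint, $c^*\approx1.0915$.

In Section 3 we consider $c<c^*$, where the reduction discards every constraint. We determine the number of iterations up to a term that is bounded in probability. For power nonlinearities we also estimate the size of the smallest feasible point, and for degree $d>k$ our bounds on its logarithm match up to a constant factor. Khachiyan's example (see [14]) shows that specially constructed convex systems may have only very large solutions. Here superpolynomial size occurs in a typical system. Section 4 gives a linear lower bound on the cardinality of irreducible infeasible sets, and an example.

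We borrow several tools. The rank formula of Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [3] is used in Lemma 2.3. Lemma 2.4 is a form of Lawrence's result on lopsided sets [9]; related identities appear in [8, 11, 16]. Differentiating the rank is familiar from coding theory [12], and the use of integrality in Lemma 2.5 follows an idea of Lück [10]. The rearrangement in Lemma 2.2 is in the spirit of the exposure argument for bootstrap percolation in [6]. Doubly logarithmic running times are known for combinatorial peeling algorithms [7].

## 2. THE KILLING CONSTRAINTS

**Definition 2.1** [13]. The index $i$ belongs to $K$ if there are two right-hand sides, differing only in coordinate $i$, such that (1.1) is feasible for exactly one of them.

If $K=\emptyset$, then (1.1) is feasible for every $b$. Write $N(S)=\bigcup_{i\in S}N_i$. For $S\subset I$ and a set $V$ of variables, consider the system

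$$
s_j=0\quad(j\in V),\qquad \langle a_i,s\rangle\le0\quad(i\in S).\tag{2.1}
$$

An index $i\in S$ is an *implicit equality* if $\langle a_i,s\rangle=0$ for every solution $s$.

**ALGORITHM A** [13]. Put $I^0=I$. Let $I^t$ be the set of implicit equalities of (2.1) with $S=I^{t-1}$ and $V=N(I^{t-1})$. Stop at the first $t=T$ for which $I^t=\emptyset$ or $I^t=I^{t-1}$.

Every direction of recession of $f_i$ vanishes on $N_i$, so the growth hypothesis of [13] is satisfied. Theorem 2.2 of [13] therefore gives $K=I^T$. We put $I^t=K$ for $t>T$.

Let $\mathcal C(V)$ be the solution set of (2.1) with $S=I$, and define

$$
\begin{aligned}
\Lambda^-(V)&=\{i:\operatorname{supp}a_i\subset V\},\\
\Lambda(V)&=\{i:\langle a_i,s\rangle=0\text{ for all }s\in\mathcal C(V)\},\\
\Lambda^+(V)&=\{i:\langle a_i,s\rangle>-1\text{ for all }s\in\mathcal C(V)\text{ with }\|s\|_2\le n\}.
\end{aligned}
$$

These sets increase with $V$, and $\Lambda^-(V)\subset\Lambda(V)\subset\Lambda^+(V)$.

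**Lemma 2.1.**

(a) *If $\Lambda(V)\subset S\subset I$, then $\Lambda(V)$ is the set of implicit equalities of (2.1).*

(b) *If $i\in\Lambda(V)$ and $j\in\operatorname{supp}a_i\setminus V$, then $j\in\operatorname{supp}a_{i'}$ for some other $i'\in\Lambda(V)$.*

(c) *$I^t=\Lambda(N(I^{t-1}))$ for all $t\ge1$.*

*Proof.* By Farkas' lemma, $i$ is an implicit equality of (2.1) if and only if there is $p\ge0$, supported on $S$, such that $p_i>0$ and $\sum_lp_la_l$ vanishes outside $V$. Every such $p$ is supported on $\Lambda(V)$. This proves (a) and (b). Part (c) is the definition for $t=1$. For $t>1$, induction gives $\Lambda(N(I^{t-1}))\subset\Lambda(N(I^{t-2}))=I^{t-1}$, and (a) applies. ∎

The set $N(I^t)$ depends on all the vectors $a_i$. The next lemma shows that only its position in an independent increasing sequence of sets depends on them.

**Lemma 2.2.** *Let $\Gamma_1,\Gamma_2,\dots$ be maps from sets of variables to subsets of $I$, determined by $(a_i)$, such that $\Gamma_{t+1}(V)\subset\Gamma_t(V')$ whenever $V\subset V'$. Put $S_0=I$ and $S_t=\Gamma_t(N(S_{t-1}))$. There is a random rearrangement $(N_i')$ of $(N_i)$ which has the same distribution as $(N_i)$, is independent of $(a_i)$, and satisfies*

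$$
N(S_t)=V_{|S_t|}\quad\text{for all }t,\qquad\text{where }V_l=\bigcup_{i\le l}N_i'.
$$

*Proof.* Attach independent continuous labels to the $N_i$, so that they are distinct objects. Condition on $(a_i)$ and on the unordered collection of these objects. Their arrangement $\mathbf N$ is uniform among $m!$ possibilities.

The sets $S_t$ decrease. Call an arrangement $\mathbf N'$ *compatible* with $\mathbf N$ if, for every $t$, its first $|S_t|$ objects are those that $\mathbf N$ assigns to $S_t$. Choose $\mathbf N'$ uniformly among the compatible arrangements. Their number is

$$
w=\Bigl|\bigcap_tS_t\Bigr|!\ \prod_{t\ge1}|S_{t-1}\setminus S_t|!.
$$

Any arrangement $\mathbf N'$ by itself determines a decreasing sequence $S_0'=I$, $S_t'=\Gamma_t(V_{|S_{t-1}'|})$. By induction on $t$, compatibility is equivalent to the same condition with $S_t'$ in place of $S_t$, and either condition forces $S_t'=S_t$. Hence all the arrangements $\mathbf N$ compatible with a given $\mathbf N'$ have the same $w$, and there are exactly $w$ of them. Each $\mathbf N'$ is therefore chosen with probability $w\cdot\frac1{m!\,w}=\frac1{m!}$. ∎

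We extend $(N_i')$ by further independent copies, so that $V_l$ is defined for all real $l\ge0$. To estimate $|\Lambda(V_l)|$, define for $\gamma>0$ and $\theta\ge0$

$$
H_{\gamma,\theta}(y)=\gamma y^k+\theta y-y-(1-y)\ln(1-y),\qquad0\le y\le1,
$$

$$
\rho(\gamma,\theta)=\gamma+\theta-\max_yH_{\gamma,\theta}(y).
$$

Let $\beta(\gamma,\theta)$ be the largest maximizer. We need three elementary facts.

**(H1)** Every maximizer is less than $1$ and solves $k\gamma y^{k-1}+\theta=-\ln(1-y)$. Indeed, $H'(0)=\theta$ and $H'(y)\to-\infty$ as $y\to1$.

**(H2)** Let $\gamma'\ge\gamma$ and $\theta'\ge\theta$, with at least one strict inequality. Since $H_{\gamma',\theta'}-H_{\gamma,\theta}$ is strictly increasing, each maximizer $y'$ for $(\gamma',\theta')$ is at least each maximizer $y$ for $(\gamma,\theta)$. If $y>0$, then $y'>y$ by (H1).

**(H3)** Consequently, for fixed $\gamma$ the maximizer is unique for all but countably many $\theta$. A limit of maximizers is a maximizer, so $\beta$ is right-continuous in $\theta$.

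**Lemma 2.3.** *Let $\gamma,\theta>0$. Form a matrix from $\gamma n+o(n)$ independent copies of $a_1$ and $\theta n+o(n)$ independent uniformly chosen coordinate vectors. Its rank divided by $n$ tends to $\rho(\gamma,\theta)$ in probability.*

*Proof.* Put $W(y)=\gamma y^k+\theta y$. We use the following case of Theorem 1.1 of [3]. Take a Poisson number of rows, with mean $W(1)n$. Give the rows independent degrees with generating function $W/W(1)$, and the $n$ columns independent Poisson degrees with mean $W'(1)$. Condition on equal totals, choose a uniformly random simple bipartite graph with these degrees, and place independent $\mu$-distributed entries on its edges. Then the rank divided by $n$ tends in probability to $1-\max_{[0,1]}\Phi$, where

$$
\Phi(y)=e^{-W'(y)}+W(y)+(1-y)W'(y)-W(1).
$$

We have $\Phi'=W''\cdot(1-y-e^{-W'})$, which has the sign of $H'_{\gamma,\theta}$ on $(0,1)$. Both functions attain their maxima inside this interval, and at their common stationary points $\Phi=1-W(1)+H_{\gamma,\theta}$. Thus the limit is $\rho(\gamma,\theta)$.

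To remove the conditioning, keep the Poisson number of rows and their degrees, but choose all positions of entries independently and uniformly. Replace any row that repeats a position by zero. Let $\mathcal D$ be the event that there is no such row. Let $\mathcal T$ be the event that the total row degree equals an independent Poisson variable with mean $W'(1)n$.

The total row degree has that mean and variance $O(n)$, so $P(\mathcal T)=\Omega(n^{-1/2})$. Given $\mathcal T$ there are $O(n)$ rows w.h.p., and each repeats a position with probability at most $k^2/n$. Hence $P(\mathcal D\mid\mathcal T)=\Omega(1)$. Given $\mathcal T$, the degrees have the distribution used in [3]. Given also the degrees and $\mathcal D$, the graph is uniform. Therefore, for each $\varepsilon>0$, the unconditioned rank is within $\varepsilon n$ of $\rho n$ with probability $\Omega(n^{-1/2})$.

Adding, deleting or changing a row changes the rank by at most one. By Poisson tail bounds and the bounded differences inequality, the rank is within $\varepsilon n$ of its mean except with exponentially small probability. It is thus $(\rho+o(1))n$ in probability. Altering $o(n)$ rows and rescaling the rows of degree one gives the stated matrix. ∎

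**Lemma 2.4.** *Let $D\subset\mathbb R^n$ be convex, and fix finitely many vectors $v_i$, $i\in J$. Let $\epsilon_i$ be independent fair signs and $R$ a uniformly random subset of $J$. Then*

$$
P(\exists s\in D:\ \epsilon_i\langle v_i,s\rangle\le0\ \ \forall i\in J)=P(\exists s\in D:\ \langle v_i,s\rangle=0\ \ \forall i\in R).
$$

*Proof.* A nonempty convex set meets both of the sets $\{s:\pm\langle v_i,s\rangle\le0\}$ if it meets $\{s:\langle v_i,s\rangle=0\}$, and exactly one of them otherwise. So, whatever the other conditions are, we may replace the $i$th random inequality by an equation imposed with probability $1/2$. Do this for each $i$ in turn. ∎

Define

$$
G_c(\kappa)=\beta(c/2,\,c\lambda\kappa)^k,\qquad\kappa\ge0.
$$

Call $\kappa>0$ *regular* if $H_{c/2,c\lambda\kappa}$ has a unique maximizer. Regular values are dense by (H3).

**Lemma 2.5.** *If $\kappa$ is regular, then both $|\Lambda(V_{\kappa m})|/m$ and $|\Lambda^+(V_{\kappa m})|/m$ tend to $G_c(\kappa)$ in probability.*

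*Proof.* Write $V=V_{\kappa m}$, $\gamma=c/2$, $\theta=c\lambda\kappa$ and $z=1-G_c(\kappa)$. The set $V$ comes from $\theta n+o(n)$ uniform draws, in probability, and is independent of $(a_i)$. Extend $(a_i)$ to an infinite independent sequence. Let $L_j$ be the span of $a_1,\dots,a_j$ and the coordinate vectors indexed by $V$. For a further independent copy $a$, put

$$
\pi_j=P(a\notin L_j\mid L_j),\qquad\pi_j^+=P(\operatorname{dist}(a,L_j)\ge1/n\mid L_j).
$$

Both sequences are nonincreasing. The process $\dim L_j-\sum_{l<j}\pi_l$ is a martingale with bounded increments. For $0<\gamma'<\gamma''$, Lemma 2.3 therefore gives

$$
\frac1n\sum_{\gamma'n\le j<\gamma''n}\pi_j\longrightarrow\rho(\gamma'',\theta)-\rho(\gamma',\theta)\quad\text{in probability}.\tag{2.2}
$$

The product of the nonzero distances $\operatorname{dist}(a_{j+1},L_j)$, $j<\gamma''n$, is the volume spanned by linearly independent integer vectors, so it is at least one. Each distance is bounded by a constant. Hence only $O(n/\ln n)$ of them lie in $(0,1/n)$, and the same martingale argument proves (2.2) for $\pi_j^+$.

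Since the maximizer is unique, $\rho(\cdot,\theta)$ is differentiable at $\gamma$, with derivative $z$. Apply (2.2) to short intervals on either side of $\gamma$. Monotonicity shows that $\pi_j$ and $\pi_j^+$ tend to $z$ in probability whenever $j/n\to\gamma$ in probability.

Now let $R$ be a uniformly random subset of $I$. Let $L_R$ be the span of the $a_i$, $i\in R$, and the coordinate vectors indexed by $V$. Let $Z$ count the $i\in I$ with $a_i\notin L_R$, and $Z^+$ those with $\operatorname{dist}(a_i,L_R)\ge1/n$. Given $R$ and $L_R$, these counts are binomial with $m-|R|$ trials. Their success probabilities are distributed as $\pi_{|R|}$ and $\pi^+_{|R|}$. Thus $Z/m$ and $Z^+/m$ tend to $z/2$ in probability.

Put $X=m-|\Lambda(V)|$ and $X^+=m-|\Lambda^+(V)|$. Multiplying the $a_i$ by independent signs does not change their distribution. Lemma 2.4, with $J=I\setminus\{i\}$ and $D=\{s:s_V=0,\ \langle a_i,s\rangle<0\}$, gives

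$$
P(i\notin\Lambda(V))=P(a_i\notin L_{R\setminus\{i\}})=2P(a_i\notin L_R).
$$

So $EX=2EZ$. The choice $D=\{s:s_V=0,\ \|s\|_2\le n,\ \langle a_i,s\rangle\le-1\}$ likewise gives $EX^+=2EZ^+$.

If distinct $i,i'$ lie outside $\Lambda(V)$, then one vector in $\mathcal C(V)$ makes both inequalities strict. Putting both strict inequalities into $D$, we obtain

$$
P(i,i'\notin\Lambda(V))\le P(a_i,a_{i'}\notin L_{R\setminus\{i,i'\}})=4P(a_i,a_{i'}\notin L_R).
$$

Hence $E[X(X-1)]\le4E[Z(Z-1)]$. It follows that $EX/m\to z$ and $\operatorname{Var}(X/m)\to0$. Finally, $X-X^+$ is nonnegative and has mean $o(m)$. ∎

We now describe the threshold. Put

$$
\psi(\alpha)=\frac{-\ln(1-\alpha)}{\frac k2\alpha^{k-1}+\lambda\alpha^k},\qquad0<\alpha<1.
$$

**Definition 2.2.** A number $\alpha\in(0,1)$ is *admissible* if it maximizes $H_{\gamma,\theta}$ for $\gamma=\psi(\alpha)/2$ and $\theta=\lambda\psi(\alpha)\alpha^k$. Set

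$$
c^*=\inf\{\psi(\alpha):\alpha\text{ is admissible}\}.
$$

For $c>c^*$, let $\alpha(c)$ be the largest solution of $\psi(\alpha)=c$, that is, of (1.2).

**Lemma 2.6.** *We have $0<c^*\le2$. The iterates $G_c^t(1)$ decrease to a limit $\kappa(c)$, which equals $0$ for $c<c^*$ and $\alpha(c)^k$ for $c>c^*$. The function $\alpha(c)$ is continuous on $(c^*,\infty)$.*

*Proof.* The function $\psi$ tends to infinity at both ends of $(0,1)$. With $\ell=-\ln(1-\alpha)$, $\varphi=(e^\ell-1)/\ell$ and $p=\lambda\alpha/(k/2+\lambda\alpha)$, we have

$$
\alpha\psi'/\psi=\varphi-(k-1)-p.
$$

At a zero of this expression, $\varphi\ge2$ and hence $\ell>1$. There $\alpha\varphi'=\varphi(1+\ell\varphi-\varphi)>2$, whereas $\alpha p'=p(1-p)\le1/4$. The expression thus crosses zero upwards at every zero. So $\psi$ strictly decreases up to a point $\alpha_0$ and strictly increases afterwards.

The map $G_c$ is nondecreasing and right-continuous, with values below $1$. Therefore $\kappa(c)$ is a fixed point, and it is at least every $\kappa$ with $G_c(\kappa)\ge\kappa$. By (H2), $\kappa(c)$ is nondecreasing in $c$.

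If $\kappa(c)>0$, then (H1) shows that $\kappa(c)^{1/k}$ is an admissible solution of $\psi=c$. Conversely, an admissible solution $\alpha$ gives $\kappa(c)\ge\alpha^k$. Hence $c^*=\inf\{c:\kappa(c)>0\}\ge\psi(\alpha_0)>0$. For $c>2$ we have $H_{c/2,0}(1)>H_{c/2,0}(0)$, so $G_c(0)>0$ and $\kappa(c)>0$. Thus $c^*\le2$.

Finally, let $c^*<c'<c$. Then $\kappa(c')^{1/k}\le\kappa(c)^{1/k}$, and $\psi$ takes the values $c'<c$ at these points. Hence $\kappa(c)^{1/k}$ lies on the increasing branch of $\psi$, which proves the remaining assertions. ∎

**Theorem 2.1.** *For the random system, in probability,*

$$
\frac{|K|}m\longrightarrow\begin{cases}0,&c<c^*,\\ \alpha(c)^k,&c>c^*.\end{cases}
$$

*Proof.* Put $S_0^+=I$ and $S_t^+=\Lambda^+(N(S_{t-1}^+))$. By Lemma 2.1(c), $K\subset I^t\subset S_t^+$. We claim that, for fixed $t$ and $\varepsilon>0$,

$$
|S_t^+|\le(G_c^t(1)+\varepsilon)m\quad\text{w.h.p.}\tag{2.3}
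$$

This is clear for $t=0$. Assume it for $t$, and choose a regular $\kappa>G_c^t(1)$ with $G_c(\kappa)<G_c^{t+1}(1)+\varepsilon$. By Lemma 2.2, w.h.p. $S_{t+1}^+\subset\Lambda^+(V_{\kappa m})$, and Lemma 2.5 completes the induction. Taking $t$ large gives the upper bound in the theorem.

For the lower bound, let $c^*<c'<c$, and choose a regular $\kappa$ between $\kappa(c')c'/c$ and $\kappa(c')$. Then $c\lambda\kappa\ge c'\lambda\kappa(c')$, so (H2) gives

$$
G_c(\kappa)>G_{c'}(\kappa(c'))=\kappa(c')\ge\kappa.
$$

Apply Lemma 2.2 with $\Gamma_t=\Lambda$. By Lemma 2.5, w.h.p. $|\Lambda(V_{\kappa m})|\ge\kappa m$. On this single event, $|I^t|\ge\kappa m$ implies

$$
|I^{t+1}|=|\Lambda(V_{|I^t|})|\ge\kappa m
$$

for every $t$. Hence $|K|\ge\kappa m$, however many iterations are performed. Let $c'\uparrow c$ and use Lemma 2.6. ∎

## 3. THE NUMBER OF ITERATIONS AND THE SIZE OF FEASIBLE POINTS

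We begin with the estimate behind both lower bounds of this section. Put $D_0=I$ and $D_t=\Lambda^-(N(D_{t-1}))$, so that $D_t\subset I^t$.

**Lemma 3.1.** *There is an integer $h=\log_k\ln n-O(1)$ such that $D_h\ne\emptyset$ w.h.p.*

*Proof.* Apply Lemma 2.2 with $\Gamma_t=\Lambda^-$. Let $p=P(q\ge1)>0$, and suppose that $\sigma\le1$ and $\sigma^k\ge n^{-1/2}$.

Until their union exceeds $n/2$ elements, each of the sets $N_i'$ adds a new element with conditional probability at least $p/2$. By Chernoff's inequality, $|V_{\sigma n}|\ge p\sigma n/4$ except with probability $e^{-\Omega(\sqrt n)}$. Given such a set $V_{\sigma n}$, the vectors $a_i$ are independently supported in it with probability at least $(p\sigma/8)^k$. Hence, for a small constant $\varepsilon<\min\{c,1\}$,

$$
|\Lambda^-(V_{\sigma n})|\ge\varepsilon\sigma^kn
$$

except with probability $e^{-\Omega(\sqrt n)}$, uniformly in $\sigma$.

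Put $\sigma_0=\varepsilon$ and $\sigma_{t+1}=\varepsilon\sigma_t^k$, so that $\sigma_t=\varepsilon^{1+k+\dots+k^t}$. Let $h$ be the last index with $\sigma_h\ge n^{-1/2}$. A union bound and induction give $|D_t|\ge\sigma_tn$ for all $t\le h$, w.h.p. ∎

For the upper bounds we must control small sets of constraints. Join $i$ and $i'$ when the supports of $a_i$ and $a_{i'}$ meet. Connected sets and components refer to this graph.

**Definition 3.1.** A connected set $U\subset I$ is *$V$-tight* if fewer than $|U|/2$ variables outside $V$ occur in exactly one of the vectors $a_i$, $i\in U$.

Enlarging $V$ preserves tightness. By Lemma 2.1(b), every component of $\Lambda(V)$ is $V$-tight.

**Lemma 3.2.** *There are constants $\delta,C>0$ with the following property. Let $0<\sigma\le\delta$, and let $V$ be independent of $(a_i)$, with $|V|\le Q\sigma n$. Consider the $V$-tight sets of cardinality at most $\delta n$.*

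(a) *The expected sum of their cardinalities is at most $C(n\sigma^k+n^{-1/(2k)})$.*

(b) *Except with probability $Cn^{-1/4}$, each has cardinality at most $8\ln n/\ln(1/\sigma)$.*

*Proof.* Fix $V$ and a set $U$ of cardinality $u$. Reveal the $ku$ positions of the nonzero entries of the $a_i$, $i\in U$, one at a time. Let $r$ count the positions seen before, and $w$ the new positions in $V$. At each step these outcomes have conditional probabilities at most $2ku/n$ and $2Q\sigma$.

At least $ku-2r-w$ variables outside $V$ occur exactly once. If $U$ is tight, then

$$
r-u\ge-1,\qquad w+2(r-u)>(k-\tfrac52)u\ge u/2,
$$

where the first inequality follows from connectedness. There are at most $(ecn/u)^u$ sets $U$ and $3^{ku}$ patterns of outcomes. So the expected number $E_u$ of tight sets of cardinality $u$ is at most $M^u\max_{r,w}(u/n)^{r-u}\sigma^w$, for a constant $M\ge1$.

If $r-u=-1$, integrality gives $w\ge k+(u-1)/2$. If $r-u\ge0$, then $(u/n)^{r-u}\sigma^w\le\max\{\sqrt{u/n},\sigma\}^{u/2}$. Thus

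$$
E_u\le M^u\left(n\sigma^{k+(u-1)/2}+\sigma^{u/2}+(u/n)^{u/4}\right).\tag{3.1}
$$

Choose $\delta$ with $M\delta^{1/4}\le1/2$. Then

$$
\sum_{u\le\delta n}uE_u=O(n\sigma^k+\sigma^{1/2}+n^{-1/4}).
$$

Since $\sigma^{1/2}\le n\sigma^k+n^{-1/(2k)}$, this proves (a). For $u\ge8\ln n/\ln(1/\sigma)$, the first two terms of (3.1) contribute at most $2n\,2^{-u}\sigma^{u/4}\le2^{1-u}/n$. The third terms sum to $O(n^{-1/4})$, which proves (b). ∎

**Lemma 3.3.** *Let $c<c^*$ and $\xi>0$. There are a constant $t_0$ and an integer $J\le\log_k\ln n+1$ with the following property. Put $S_t=S_t^+$ for $t\le t_0$, and $S_t=\Lambda(N(S_{t-1}))$ for $t>t_0$. For large $n$, with probability at least $1-\xi$:*

(a) *$S_{t_0+J}=\emptyset$;*

(b) *every $N(S_{t_0})$-tight subset of $S_{t_0}$ has at most $8\ln n$ elements;*

(c) *for $0\le j<J$, every component of $S_{t_0+j+1}$ has at most $8k^{-j}\ln n$ elements.*

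*Proof.* Take a small $\varepsilon\le\min\{\delta,1/e\}$, and put $\sigma_j=\varepsilon^{k^j+j+1}$. Then

$$
\ln(1/\sigma_j)\ge k^j,\qquad\sigma_j^k/\sigma_{j+1}\le\varepsilon^{2j+1}.
$$

Let $J$ be the first index with $\sigma_Jn<1$. By (2.3) and Lemma 2.6, there is a constant $t_0$ such that $|S_{t_0}|\le\sigma_0n$ w.h.p. Apply Lemma 2.2 to the sequence $(S_t)$.

Let $Y_j$ be the sum of the cardinalities of the $V_{\sigma_jn}$-tight sets with at most $\delta n$ elements. Since $Y_j$ is an integer, Lemma 3.2(a) gives

$$
P(Y_j>\sigma_{j+1}n)\le\frac{EY_j}{\max\{1,\sigma_{j+1}n\}}\le C\varepsilon^{2j+1}+Cn^{-1/(2k)}.
$$

So, with probability $1-O(\varepsilon)-o(1)$, for every $j<J$ we have $Y_j\le\sigma_{j+1}n$, and the conclusion of Lemma 3.2(b) holds for $V_{\sigma_jn}$. Choose $\varepsilon$ so that this probability exceeds $1-\xi/2$ for large $n$.

If $|S_{t_0+j}|\le\sigma_jn$, then $N(S_{t_0+j})\subset V_{\sigma_jn}$. The components of $S_{t_0+j+1}$ are then $V_{\sigma_jn}$-tight and have at most $\delta n$ elements. Hence $|S_{t_0+j+1}|\le Y_j\le\sigma_{j+1}n$. Induction proves (a), and Lemma 3.2(b) gives (b) and (c). ∎

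**Theorem 3.1.** *For the random system with $c<c^*$, we have $K=\emptyset$ w.h.p. The number $T$ of iterations of Algorithm A is such that $T-\log_k\ln n$ is bounded in probability.*

*Proof.* We have $D_t\subset I^t\subset S_t$. By Lemma 3.3, with probability at least $1-\xi$ we have $K=\emptyset$ and $T\le t_0+J$. Here $\xi$ is arbitrary. If $K=\emptyset$ and $D_h\ne\emptyset$, then $T>h$, so Lemma 3.1 gives the lower bound. ∎

Thus, for $c<c^*$, the reduced system of Corollary 2.4 in [13] w.h.p. has no constraints. The next theorem shows how far one must nevertheless go to solve the original system. Let $A$ be $k$ times the largest absolute value in the support of $\mu$, so that $\|a_i\|_1\le A$.

**Theorem 3.2.** *Fix $c<c^*$, an even integer $d\ge2$ and a number $b\ge2A^2$. Let $R_n$ be the least value of $\|x\|_\infty$ over the solutions of the random system*

$$
\sum_{j\in N_i}x_j^d+\langle a_i,x\rangle\le-b,\qquad i\in I.\tag{3.2}
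$$

*For each $\xi>0$ there is a constant $C$ such that, for large $n$, with probability at least $1-\xi$,*

$$
\frac1C(\ln n)^{\log_kd}\ \le\ \ln R_n\ \le\ C\cdot\begin{cases}\ln n,&d<k,\\ \ln n\,\ln\ln n,&d=k,\\ (\ln n)^{\log_kd},&d>k.\end{cases}
$$

*Proof.* All norms in this proof are maximum norms.

*Lower bound.* Let $x$ be feasible, and take $i\in D_h$ as in Lemma 3.1. Since $\langle a_i,x\rangle\le-2A^2$, some $j\in\operatorname{supp}a_i$ has $|x_j|/A\ge2$. By the definition of $D_h$, there is $i'\in D_{h-1}$ with $j\in N_{i'}$. Then $\langle a_{i'},x\rangle\le-x_j^d$, so some $j'\in\operatorname{supp}a_{i'}$ satisfies

$$
|x_{j'}|/A\ge|x_j|^d/A^2\ge(|x_j|/A)^d.
$$

After $h$ such steps we obtain $\|x\|\ge2^{d^h}$, which is the required bound.

*Upper bound.* Assume the conclusions of Lemma 3.3, and put $\tau=t_0+J$. For $1\le t\le\tau$ we construct a vector $z_t$ that vanishes on $N(S_{t-1})$ and satisfies

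$$
\langle a_i,z_t\rangle\le0\quad(i\in S_t),\qquad\langle a_i,z_t\rangle\le-1\quad(i\in S_{t-1}\setminus S_t).\tag{3.3}
$$

There are three cases.

(i) Let $t\le t_0$. For each $i\notin S_t$, the definition of $\Lambda^+$ provides $s\in\mathcal C(N(S_{t-1}))$ with $\|s\|\le n$ and $\langle a_i,s\rangle\le-1$. The sum of these vectors is a suitable $z_t$, and $\|z_t\|\le mn$.

(ii) Let $t=t_0+j+2$ with $j\ge0$. A suitable vector exists by Lemma 2.1(a). The system (3.3) splits over the components of $S_{t-1}$. On a component with $u$ rows, some solution is either zero or obtained from a nonsingular square subsystem by setting the other variables to zero. Cramer's rule, integrality and Hadamard's inequality bound its norm by $(A+1)^u$. By Lemma 3.3(c), we can therefore take

$$
\ln(1+\|z_t\|)=O(1+k^{-j}\ln n).
$$

(iii) Let $t=t_0+1$ and $V=N(S_{t_0})$. Starting from $S_{t_0}$, delete rows in rounds. In each round, delete every row $a_i$ containing a variable outside $V$ that occurs in no other remaining row. By Lemma 2.1(b), no row of $S_t=\Lambda(V)$ is deleted.

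A component with more than $8\ln n$ rows is not $V$-tight, by Lemma 3.3(b). It therefore loses at least a fraction $1/(2k)$ of its rows in the next round. The total size of such components decreases geometrically, so none remains after $O(\ln n)$ rounds. As in (ii), the inequalities (3.3) for the remaining rows have a solution $z$ that vanishes on $V$ and has norm $n^{O(1)}$.

Restore the rounds in reverse order. For each restored row, reset a variable that caused its deletion so that $\langle a_i,z\rangle=-1$. This affects no other row present in that round. Each round multiplies $1+\|z\|$ by at most $A+1$. Hence $\ln(1+\|z_t\|)=O(\ln n)$.

Now put $x^\tau=0$ and, for $t=\tau,\dots,1$,

$$
x^{t-1}=x^t+\left(b+Q\|x^t\|^d+A\|x^t\|\right)z_t.
$$

This step does not change the nonlinear terms of the constraints in $S_{t-1}$, and the coefficient of $z_t$ bounds the violation of every constraint at $x^t$. By (3.3) and induction, $x^{t-1}$ satisfies all constraints in $S_{t-1}$. In particular, $x^0$ solves (3.2). Moreover,

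$$
\ln(1+\|x^{t-1}\|)\le d\ln(1+\|x^t\|)+\ln(1+\|z_t\|)+\ln(b+Q+A).
$$

Since $t_0$ is constant and $k^J\le k\ln n$, it follows that

$$
\ln(1+\|x^0\|)=O\Bigl(\ln n\sum_{j=0}^J(d/k)^j\Bigr).
$$

Summing the geometric series gives the three upper bounds. ∎

## 4. IRREDUCIBLE INFEASIBLE SETS

An irreducible infeasible set is an infeasible subsystem whose proper subsystems are all feasible. By Theorem 3.4 of [13], or by Helly's theorem, every infeasible system has one with at most $n+1$ constraints. A sparsity argument of the kind used in [2] shows that the order of this bound cannot be improved for the random system.

**Theorem 4.1.** *For the random system with $c>c^*$, there is $\delta'>0$ such that the following holds w.h.p. Some right-hand side makes (1.1) infeasible, and for every right-hand side, every irreducible infeasible set has more than $\delta'n$ elements.*

*Proof.* The first assertion holds because $K\ne\emptyset$, by Theorem 2.1.

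Let $S$ be an irreducible infeasible set. Theorem 3.1(a) of [13] states that every inequality of (2.1), with $V=N(S)$, is then an implicit equality. By Lemma 2.1(b), applied to this subsystem, each variable of each $a_i$, $i\in S$, lies in $N(S)$ or occurs in another of these vectors.

Fix $S$ with $|S|=u$. Reveal $N(S)$, and then the $ku$ positions in its linear parts. The preceding condition requires at least $ku/2$ positions to lie in $N(S)$ or to repeat an earlier position. Each does so with conditional probability at most $2(k+Q)u/n$. For $u\le n/(2k+2Q)$, the expected number of such sets is thus at most

$$
\left(\frac{ecn}u\right)^u2^{ku}\left(\frac{2(k+Q)u}n\right)^{ku/2}\le\left(C\sqrt{u/n}\right)^u.
$$

For small $\delta'$, the sum over $1\le u\le\delta'n$ tends to zero. ∎

**Example 4.1.** Let $k=3$ and $q=1$, with coefficients $\pm1$, and let each constraint have the form

$$
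x_{j_0}^4\pm x_{j_1}\pm x_{j_2}\pm x_{j_3}\le-18.
$$

Here $H''_{c/2,\theta}(y)=3cy-1/(1-y)\le0$ for $c\le4/3$, so every $\alpha$ with $\psi(\alpha)\le4/3$ is admissible. Since $\psi(0.78)<1.1$,

$$
c^*=\min_{0<\alpha<1}\frac{-\ln(1-\alpha)}{\frac32\alpha^2+\alpha^3}\approx1.0915.
$$

The minimum is attained at $\alpha\approx0.780$. As $c$ passes $c^*$, the limiting fraction of killing constraints jumps from $0$ to about $0.47$. At $c=2$ it is about $0.98$.

For $c<c^*$, Algorithm A discards all the constraints in $\log_3\ln n+O(1)$ iterations. Nevertheless, $\ln R_n$ is of order $(\ln n)^{\log_34}$, where $\log_34\approx1.26$. Thus, for any fixed $C$, adding the bounds $|x_j|\le n^C$ makes the system infeasible w.h.p. If the fourth powers are replaced by squares, the run of Algorithm A is unchanged, but $\ln R_n/\ln n$ is bounded in probability.

## 5. CONCLUSIONS

We have determined the reach of the reduction of [13] on a model of random sparse nonlinear systems. Above $c^*$, every subsystem that decides feasibility for all right-hand sides must retain a fraction $\alpha(c)^k-o(1)$ of the constraints, and Algorithm A attains this fraction. Below $c^*$, every constraint can be discarded, but Algorithm A needs an unbounded, doubly logarithmic number of iterations. For the power systems (3.2) with $d>k$, a solution of the reduced system cannot be extended to a feasible point of polynomial size.

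We have not treated the critical density $c=c^*$ or the number of iterations for $c>c^*$. For $d\le k$, the two bounds of Theorem 3.2 do not match.

## REFERENCES

1. A. Z. Broder, A. M. Frieze, and E. Upfal, On the satisfiability and maximum satisfiability of random 3-CNF formulas, in *Proc. 4th ACM-SIAM Symposium on Discrete Algorithms* (1993), 322–330.
2. V. Chvátal and E. Szemerédi, Many hard examples for resolution, *J. ACM* **35** (1988), 759–768.
3. A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, The rank of sparse random matrices, *Random Structures Algorithms* **62** (2023), 68–130; arXiv:1906.05757.
4. T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **14** (1965), 326–334.
5. D. Gamarnik, Linear phase transition in random linear constraint satisfaction problems, *Probab. Theory Related Fields* **129** (2004), 410–440.
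6. S. Janson, T. Łuczak, T. Turova, and T. Vallier, Bootstrap percolation on the random graph $G_{n,p}$, *Ann. Appl. Probab.* **22** (2012), 1989–2047.
7. J. Jiang, M. Mitzenmacher, and J. Thaler, Parallel peeling algorithms, *ACM Trans. Parallel Comput.* **3** (2016).
8. L. Kozma and S. Moran, Shattering, graph orientations, and connectivity, *Electron. J. Combin.* **20**(3) (2013); arXiv:1211.1319.
9. J. Lawrence, Lopsided sets and orthant-intersection by convex sets, *Pacific J. Math.* **104** (1983), 155–173.
10. W. Lück, Approximating $L^2$-invariants by their finite-dimensional analogues, *Geom. Funct. Anal.* **4** (1994), 455–481.
11. C. McDiarmid, General percolation and random graphs, *Adv. in Appl. Probab.* **13** (1981), 40–60.
12. C. Méasson, A. Montanari, and R. Urbanke, Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding, *IEEE Trans. Inform. Theory* **54** (2008), 5277–5307.
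13. W. T. Obuchowska, On infeasibility of systems of convex analytic inequalities, *J. Math. Anal. Appl.* **234** (1999), 223–245.
14. G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM J. Optim.* **34** (2024), 977–1005.
15. J. G. Wendel, A problem in geometric probability, *Math. Scand.* **11** (1962), 109–111.
16. H. Zhou, Equilibrium fluctuations and exact ties in random matrix games, arXiv:2611.38719 (2026).
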